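\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[includefoot]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\Large\bf When upgrading a hospital harms every patient type --- with a characterization of the logit model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
An improved hospital attracts patients, and longer waiting then takes back some of the gain. We ask whether it can take back more than the whole gain, from every patient type at once, in the hospital choice equilibrium of van de Klundert, Cominetti, Liu and Kong. For three or more facilities, we prove that this is impossible if and only if patients who seek care choose among facilities by multinomial logit. Every other additive random utility model admits a system with two patient types and M/M/1 queues in which upgrading one facility, by the same amount for everyone, lowers the expected utility of both types. For errors with full support, the models that rule out a simultaneous rise in all opt-out probabilities are exactly the additive perturbed utility models.

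We also quantify the harm. Under any of the choice models considered, an improvement at most halves the number of patients treated. Under nested logit with smallest dissimilarity parameter $\lambda$, at least two nests of facilities and a separate opt-out, some type keeps a fraction $1/(2-\lambda)$ of its surplus. Both constants are best possible.

\section{Introduction}

Where access to care is rationed by waiting, the value of a health reform depends on how patients respond to it. Better equipment or more skilled doctors draw patients to a facility and lengthen its queue. Some of its former patients then go elsewhere, and some forgo care.

Building on Lee and Cohen \cite{lee}, van de Klundert, Cominetti, Liu and Kong \cite{klundert} describe this feedback by an equilibrium model with several patient types, a general random utility model and an opt-out alternative. They prove that the equilibrium is unique, and use a multinomial logit (MNL) specification to evaluate upgrades of primary and secondary care in Shanghai. In their interpretation, waiting offsets part of the gain from an upgrade. This leaves open whether waiting can turn the gain into a loss for all patient types, and whether an MNL study could ever detect such an outcome.

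Harmful improvements are familiar from traffic networks \cite{braess,sheffi}, but the usual mechanisms are absent here. Hospitals are parallel alternatives. When users perceive the same costs, parallel systems and their matroid generalizations are immune to Braess's paradox \cite{fujishige} (see also \cite{cominetti}, and \cite{milchtaich} for heterogeneous users). Related paradoxes have been obtained from additional ingredients, such as a self-financing provider that adjusts its capacity \cite{guo} or users who dislike large choice sets \cite{knies}. Closest to our setting, Bhattacharya and Makiranta \cite{bhattacharya} prove uniqueness of equilibrium in a more general model of discrete choice under congestion. They show that a price increase cannot raise the share of the alternative concerned, and estimate the gains and losses from particular policies. To our knowledge, it has not been asked which choice models allow an improvement to harm every type.

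In this study we show that, with at least three facilities, the answer is a dichotomy. If choice among facilities is logit, some type is always at least as well off as before. Under every other error distribution, including every probit model, an upgrade of a single facility can harm all types. No density or support assumption is needed. When harm is measured by opting out, we obtain a second characterization for errors with full support, and the immune class is strictly larger. We then reduce the worst common loss of surplus to a problem with one patient type and no queues, and solve that problem for nested logit.

Several ingredients have precedents. The loss rests on the difference between marginal and average users, as in Spence \cite{spence}. Logit has well-known characterizations through independence of irrelevant alternatives \cite{luce,yellott}, and a more recent one through parallel demand curves \cite{kroft}. The link between that independence property and a surplus that depends on a single aggregate is known from oligopoly theory \cite{anderson}, and it underlies the easy direction of our first theorem. The main new step is a construction that turns any departure from logit into a pair of queuing equilibria in which all types lose.

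Section 2 gives the model and results, Section 3 a numerical case with three hospital levels, and Section 4 the implications for policy analysis. All theorems are proved in Appendix A.

\section{Models and Paradoxes of Improvement}

We use the model of \cite{klundert}. Patients choose among facilities $I=\{1,\ldots,n\}$ and an opt-out alternative $0$, and we write $I_0=I\cup\{0\}$. Alternative $i$ has utility $u_i+\varepsilon_i$, where $u\in\RR^n$ and $u_0=0$ by normalization. A \emph{choice model} is a distribution of $\varepsilon=(\varepsilon_i)_{i\in I_0}$ such that $\EE(\varepsilon_i)=0$ and no difference $\varepsilon_i-\varepsilon_j$, $i\neq j$, has an atom. The errors may be dependent. Let $\pi_i(u)$ be the probability that $i$ is the best alternative, let $\pi_S=\sum_{i\in S}\pi_i$, and put
\[
\Phi(u)=\EE\Big(\max_{i\in I_0}\,\{u_i+\varepsilon_i\}\Big),\qquad Q(u)=1-\pi_0(u).
\]
The \emph{surplus} $\Phi(u)\geq0$ is the expected utility in excess of that from always opting out. The \emph{access} $Q(u)$ is the probability of seeking care. The function $\Phi$ is convex and continuously differentiable, with $\partial\Phi/\partial u_i=\pi_i$ \cite[Theorem 1]{klundert}.

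A \emph{system} has finitely many patient types $k\in K$, with arrival rates $N^k>0$, reference utilities $\bar u^k\in\RR^n$ and waiting time sensitivities $\alpha^k>0$. Each facility has a continuous, strictly increasing waiting time function $\theta_i$, which diverges at a finite or infinite saturation level. An equilibrium solves
\begin{equation}\label{equilibrium}
u^k_i=\bar u^k_i-\alpha^kw_i,\qquad x_i=\sum_{k\in K}N^k\pi_i(u^k),\qquad w_i=\theta_i(x_i)\qquad(\forall i\in I,\ k\in K).
\end{equation}
It exists and is unique \cite[Theorem 2]{klundert}. For an M/M/1 queue with service rate $\mu_i$ we have $\theta_i(x)=\frac{x}{\mu_i(\mu_i-x)}$.

An \emph{improvement} raises each $\bar u^k_i$ by some $\delta^k_i\geq0$. It may also add capacity, replacing $\theta_i$ by a waiting time function $\hat\theta_i\leq\theta_i$. Hats denote values in the new equilibrium. The improvement causes
\begin{itemize}
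\item a {\bf surplus paradox} if $\Phi(\hat u^k)<\Phi(u^k)$ for every $k\in K$;
\item an {\bf access paradox} if $Q(\hat u^k)<Q(u^k)$ for every $k\in K$.
\end{itemize}

Very simple instances will suffice to produce these paradoxes. Fix any two sensitivities $0<\alpha^1<\alpha^2$. An \emph{elementary upgrade} takes a system with two types having these sensitivities and with M/M/1 queues, and raises the reference utility of one facility by the same amount for both types. Nothing else changes.

Call a choice model \emph{conditionally logit} if, for some $\beta>0$,
\begin{equation}\label{logit}
\pi_i(u)=Q(u)\,\frac{\exp(\beta u_i)}{\sum_{j\in I}\exp(\beta u_j)}\qquad(\forall i\in I,\ u\in\RR^n).
\end{equation}
Thus patients who seek care follow MNL, while the decision to seek care need not. Our main result is the following.

\begin{theorem}\label{thm:surplus}
For a choice model with $n\geq3$ facilities, the following are equivalent:
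\begin{enumerate}
\item[(a)] no improvement of any system causes a surplus paradox;
\item[(b)] no elementary upgrade causes a surplus paradox;
\item[(c)] the model is conditionally logit.
\end{enumerate}
Under (c), after every improvement there is a type that loses neither surplus nor access.
\end{theorem}

\noindent{\sc Remark.}
Two types are necessary for a paradox. With one type, the facilities whose utility fell would have longer waits and hence more patients, although their joint choice probability cannot have risen. So no utility falls. Note also that the paradoxes concern the averages by type that policy studies report. Some individuals within a type may gain.\medskip

We turn to access. A model has \emph{full support} if the vector $(\varepsilon_i-\varepsilon_0)_{i\in I}$ has support $\RR^n$. Such a model is \emph{separable} if there are continuous, strictly increasing functions $g_0,\ldots,g_n:(0,1)\to\RR$ with
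\begin{equation}\label{separable}
u_i=g_i(\pi_i(u))-g_0(\pi_0(u))\qquad(\forall i\in I,\ u\in\RR^n).
\end{equation}
These are the optimality conditions for maximizing $\sum_{i\in I_0}(p_iu_i-c_i(p_i))$ over probability vectors $p$, where $c_i'=g_i$. Separable models are therefore the additive perturbed utility models \cite{fudenberg}, with costs that may depend on the alternative. They are closely tied to marginal distribution models \cite{feng}.

\begin{theorem}\label{thm:access}
For a choice model with full support and $n\geq3$ facilities, the following are equivalent:
\begin{enumerate}
\item[(a)] no improvement of any system causes an access paradox;
\item[(b)] no elementary upgrade causes an access paradox;
\item[(c)] the model is separable.
\end{enumerate}
If $\varepsilon_0,\ldots,\varepsilon_n$ are i.i.d.\ with a positive, bounded, continuous density, these conditions hold if and only if the errors are Gumbel.
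\end{theorem}

For particular costs $c_i$, obstructions to a random utility representation with four or more alternatives were found in \cite{hofbauer,kim}. The last assertion of the theorem is in the same spirit.

Next we consider the size of the harm. Let $\gamma$ be the largest number in $[0,1]$ such that, after every improvement of every system, some type has $\Phi(\hat u^k)\geq\gamma\,\Phi(u^k)$. It depends only on the choice model, and $\gamma=1$ means that there is no surplus paradox. Call $(u,\hat u)\in\RR^n\times\RR^n$ a \emph{crowding pair} if there is a set $S\subseteq I$ with
\begin{equation}\label{crowding}
\hat u_i\geq u_i\quad(\forall i\in I\setminus S)\qquad\text{and}\qquad\pi_S(\hat u)>\pi_S(u).
\end{equation}
That is, patients move into $S$ although nothing outside $S$ has become worse.

\begin{theorem}\label{thm:size}
For every choice model, $\gamma$ is the largest number in $[0,1]$ such that $\Phi(\hat u)\geq\gamma\,\Phi(u)$ for all crowding pairs. Moreover, every improvement satisfies
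\begin{equation}\label{half}
\sum_{i\in I}\hat x_i\;\geq\;\frac12\sum_{i\in I}x_i .
\end{equation}
\end{theorem}

We illustrate these results with the common specifications.\medskip

\noindent{\bf Example 1 -- MNL.}
The MNL model satisfies \eqref{logit}, so neither paradox occurs. The proof of immunity uses the errors of only one type at a time. It therefore also covers the type-dependent scale parameters allowed in \cite{klundert}.\medskip

\noindent{\bf Example 2 -- Probit.}
Letting $u_i$ and $u_j$ tend to infinity together in \eqref{logit} shows that $\varepsilon_i-\varepsilon_j$ is logistic with scale $1/\beta$ for all distinct $i,j\in I$. Hence every probit model with $n\geq3$ admits a surplus paradox. With i.i.d.\ normal errors it also admits an access paradox.

The loss of surplus can be nearly total. Let $\sigma_i$ be the standard deviation of $\varepsilon_i-\varepsilon_0$. For $\eta>0$ and large $t$, the vectors $u=(0,-t,-t,\ldots)$ and $\hat u=(-t,\eta,-t,\ldots)$ form a crowding pair with $S=I$. As $t\to\infty$ and then $\eta\to0$, their surpluses tend to $\sigma_1/\sqrt{2\pi}$ and $\sigma_2/\sqrt{2\pi}$. Thus $\gamma\leq\sigma_2/\sigma_1$, and there is no analogue of \eqref{half} for surplus.\medskip

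\noindent{\bf Example 3 -- One distinctive facility.}
Consider a nested logit model in which facility $n$ stands alone, while opting out and all other facilities share a nest with parameter $\lambda<1$. Then \eqref{separable} holds with $g_n(s)=\ln s-(1-\lambda)\ln(1-s)$ and $g_i(s)=\lambda\ln s$ for $i<n$. For $n\geq3$ the differences $\varepsilon_1-\varepsilon_2$ and $\varepsilon_1-\varepsilon_n$ have different scales, so \eqref{logit} fails. This model admits a surplus paradox but no access paradox.\medskip

\noindent{\bf Example 4 -- Nests of facilities.}
Partition $I$ into nests $B$ with parameters $\lambda_B\in(0,1]$, where $\lambda_B=1$ for singletons, and keep opting out separate. The nested logit model \cite{mcfadden} is given by
\begin{equation}\label{nested}
W_B=\Big(\sum_{i\in B}e^{u_i/\lambda_B}\Big)^{\lambda_B},\qquad Z=1+\sum_BW_B,\qquad \pi_i=\frac{W_B}{Z}\Big(\frac{e^{u_i}}{W_B}\Big)^{1/\lambda_B}\quad(i\in B),
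\end{equation}
with $\Phi=\ln Z$ and $\pi_0=1/Z$. With a single nest it is conditionally logit. Otherwise the worst case is as follows.

\begin{theorem}\label{thm:nested}
Suppose that model \eqref{nested} has at least two nests and $\lambda=\min_B\lambda_B<1$. After every improvement, some type $k$ satisfies both
\begin{equation}\label{constants}
\Phi(\hat u^k)\geq\frac{\Phi(u^k)}{2-\lambda}\qquad\text{and}\qquad Q(\hat u^k)\geq\frac{Q(u^k)}{1+(1-\lambda)\lambda^{\lambda/(1-\lambda)}}.
\end{equation}
The first constant is best possible in every such model, even for elementary upgrades, so $\gamma=1/(2-\lambda)$. The second is best possible for general improvements when there are two nests, each with two facilities and parameter $\lambda$.
\end{theorem}

The second denominator tends to $2$ as $\lambda\to0$. Hence the constant in \eqref{half} is also best possible, and all types can lose almost half of their access simultaneously.

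\section{A Numerical Case with Three Hospital Levels}

\subsection{Model Specification}

The following instance is constructed for illustration and is not estimated from data. As in \cite{klundert}, facilities $1,2,3$ are primary, secondary and tertiary care, with M/M/1 queues. There are two types, with $N^1=N^2=10$, $\alpha^1=1$ and $\alpha^2=2$. Choice follows \eqref{nested}, with primary and secondary care in a nest with parameter $1/2$ and tertiary care on its own.

The intervention raises the utility of primary care by $\ln14\approx2.64$ for everyone. We specify the instance through its baseline utilities and the changes $z=\hat w-w$ in waiting time:
\[
e^{u^1}=(3,\,4,\,12),\qquad e^{u^2}=(56,\,1,\,32),\qquad z=(\ln7,\,-\ln1.01,\,\ln\tfrac43).
\]
It follows that $e^{\hat u^1}=(6,\,4.04,\,9)$ and $e^{\hat u^2}=(16,\,1.0201,\,18)$, which determines the flows $x$ and $\hat x$. The service rate $\mu_i$ is the larger root of $(\mu_i-x_i)(\mu_i-\hat x_i)=(\hat x_i-x_i)/z_i$, giving $\mu\approx(7.66,\,8.30,\,10.90)$. The reference utilities are $\bar u^k_i=u^k_i+\alpha^k\theta_i(x_i)$. Both states then solve \eqref{equilibrium} exactly (see Lemma \ref{lem:fit}).

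\subsection{Intervention Results}

\begin{table}[h]
\centering
{\small
\begin{tabular}{|l|c|c|c|c|c|}\hline
&\textbf{Opt out}&\textbf{Primary}&\textbf{Secondary}&\textbf{Tertiary}&\textbf{Surplus}\\\hline\hline
Type 1, before&0.0556&0.1000&0.1778&0.6667&2.890\\
Type 1, after&0.0580&0.2888&0.1309&0.5222&2.847\\\hline
Type 2, before&0.0112&0.6291&0.0002&0.3595&4.489\\
Type 2, after&0.0285&0.4558&0.0019&0.5138&3.556\\\hline\hline
Flow, before&0.668&7.291&1.780&10.262&\\
Flow, after&0.866&7.446&1.328&10.361&\\\hline
Waiting time, before&&2.57&0.033&1.48&\\
Waiting time, after&&4.51&0.023&1.77&\\\hline
\end{tabular}}
\caption{Equilibrium choice probabilities, flows and waiting times when primary care is upgraded}
\label{results}
\end{table}

Table \ref{results} shows both paradoxes. Type 1, which tolerates waiting better, moves into the upgraded facility. The longer queue drives type 2 to tertiary care, where waiting also increases, and this hurts the majority of type 1 who still go there. Both types lose surplus and opt out more often. The number of patients who forgo care rises by about 30 percent.

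\section{Discussion and Conclusion}

In the numerical case, the use of primary care increases, so the reform would look successful on that indicator. Yet it harms both patient types. The case has the same structure as the Shanghai study \cite{klundert}, apart from a correlation between the errors of two hospital levels. It is not evidence that the Shanghai reforms were harmful. Theorem \ref{thm:surplus} does show that an MNL analysis of an improvement cannot return such a finding, whatever the data and whatever the waiting time functions.

The error distribution thus matters for the sign of a predicted effect. Independence of irrelevant alternatives is usually discussed as a restriction on substitution patterns. In an equilibrium with waiting it is also a welfare assumption: with three or more facilities, it is exactly the condition that prevents an improvement from harming every type. A sensitivity analysis that varies only demand and capacity cannot test this assumption, and should be complemented by one that varies the choice model. For nested logit, Theorem \ref{thm:nested} says how much is at stake. At $\lambda=1/2$, some type always keeps two thirds of its surplus and four fifths of its access.

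Our results concern worst cases. The constructions may need large upgrades and queues close to saturation; in Section 3, two of the facilities run at 94 to 97 percent utilization. Sharp bounds under a cap on utilization would be useful in practice. We have also not determined $\gamma$ for probit models, for which Theorem \ref{thm:size} leaves a finite-dimensional extremal problem.

\newpage
\noindent{\bf\Large Appendix A: Proofs}\medskip

We write $e_i$ for a unit vector and $\one_S=\sum_{i\in S}e_i$, and use two standard facts.
\begin{enumerate}
\item[(F1)] The probability $\pi_S$ is nondecreasing in $u_i$ for $i\in S$ and nonincreasing in $u_i$ for $i\notin S$. Both $\Phi$ and $Q$ are nondecreasing.
\item[(F2)] Let $S\subseteq I$ and fix the utilities outside $S$. Every positive vector $(q_i)_{i\in S}$ with sum less than one equals $(\pi_i(u))_{i\in S}$ for some choice of the utilities in $S$.
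\end{enumerate}
For (F2), note that $\Phi(u)\geq\max_{i\in S\cup\{0\}}u_i$. Hence $\Phi(u)-\sum_{i\in S}q_iu_i$ is coercive in $(u_i)_{i\in S}$, and a minimizer has the required probabilities.

The first lemma uses a familiar argument from uniqueness proofs (see, e.g., \cite{bhattacharya}). The other two provide a converse.

\begin{lemma}\label{lem:cut}
After any improvement, either $\hat u^k\geq u^k$ for all $k$, or $(u^k,\hat u^k)$ is a crowding pair for some $k$.
\end{lemma}

\begin{proof}
Let $S=\{i\in I:\hat w_i>w_i\}$. Outside $S$ we have $\hat u^k_i\geq u^k_i$ for every $k$, which settles the case $S=\emptyset$. For $i\in S$ we have $\hat x_i>x_i$, since otherwise $\hat w_i\leq\theta_i(\hat x_i)\leq w_i$. Summing over a nonempty $S$ shows that $\pi_S(\hat u^k)>\pi_S(u^k)$ for some $k$.
\end{proof}

\begin{lemma}\label{lem:fit}
Let $N^k,\alpha^k,u^k,\hat u^k$ be given, and let $x,\hat x$ be the resulting flows. Suppose that $z\in\RR^n$ satisfies $z_i(\hat x_i-x_i)>0$ for all $i\in I$, and that $\delta^k=\hat u^k-u^k+\alpha^kz\geq0$ for all $k$. Then there is a system with M/M/1 queues whose equilibrium utilities are $u^k$ before, and $\hat u^k$ after, the reference utilities are raised by $\delta^k$.
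\end{lemma}

\begin{proof}
For an M/M/1 queue,
\[
\theta_i(\hat x_i)-\theta_i(x_i)=\frac{\hat x_i-x_i}{(\mu_i-x_i)(\mu_i-\hat x_i)}.
\]
The denominator takes every positive value as $\mu_i$ ranges over $(\max\{x_i,\hat x_i\},\infty)$. Choose $\mu_i$ so that the difference equals $z_i$, and set $\bar u^k_i=u^k_i+\alpha^k\theta_i(x_i)$. Both states then solve \eqref{equilibrium}, whose solution is unique.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $u,\hat u$ agree outside $S\subseteq I$, and suppose that $d=\pi(\hat u)-\pi(u)$ has $d_S=\sum_{i\in S}d_i>0$. Let $A\subseteq S$ be such that each $j\in S\setminus A$ satisfies either $d_j<0$, or $d_j=0$ and $\hat u_j\leq u_j$. Then, for every $\zeta>0$, there are a two-type M/M/1 system with the fixed sensitivities $\alpha^1<\alpha^2$ and an improvement such that
\[
u^1=u,\qquad\|\hat u^1-\hat u\|<\zeta,\qquad\Phi(\hat u^2)<\zeta\,\Phi(u^2),\qquad Q(\hat u^2)<Q(u^2).
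\]
The improvement changes only the reference utilities of the facilities in $A$, equally for both types. In particular, it is an elementary upgrade if $|A|=1$.
\end{lemma}

\begin{proof}
The set $A$ is nonempty because $d_S>0$. We design a second type that starts out in $A$ and fills the places which the first type vacates in $S$.

\emph{Flows of type 2.} For small $\eta>0$, define target flows $b,\hat b\in\RR^{I_0}$ by
\[
(b_j,\hat b_j)=
\begin{cases}
(3+d_j-c,\;3)&\text{if }j\in A,\\
(0,\;-d_j+\eta)&\text{if }j\in S\setminus A\text{ and }\hat u_j\leq u_j,\\
(0,\;-d_j-\eta)&\text{if }j\in S\setminus A\text{ and }\hat u_j>u_j,\\
(0,\;\eta)&\text{if }j\in I_0\setminus S.
\end{cases}
\]
Here $c$ is chosen so that $b$ and $\hat b$ have the same sum, which gives $c=d_S/|A|+O(\eta)$. Let $N^2$ be this sum, let $N^1=1$, and put $\Delta=d+\hat b-b$. Fix $\eta$ so small that $0<c<2$, all entries of $\hat b$ are positive, and no entry of $\Delta$ vanishes. Then $b_i>0$ for $i\in A$, and
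\begin{equation}\label{signs}
\Delta_i=c>0\quad(i\in A),\qquad\Delta_j(u_j-\hat u_j)\geq0\quad(j\in I\setminus A).
\end{equation}
By (F2), choose $\hat u^2$ with $N^2\pi(\hat u^2)=\hat b$. Choose also utilities $(a_i)_{i\in A}$ which give the probabilities $b_i/N^2$ when only the alternatives in $A$ are available. These exist by (F2), with one member of $A$ in the role of alternative $0$.

\emph{Facilities outside $A$.} Let $u^1=u$. For small $\sigma>0$ and $j\in I\setminus A$, put
\[
\hat u^1_j=\hat u_j-\sigma\Delta_j,\qquad z_j=\frac{u_j-\hat u^1_j}{\alpha^1},\qquad u^2_j=\hat u^2_j+\alpha^2z_j .
\]
In the notation of Lemma \ref{lem:fit}, $\delta^1_j=\delta^2_j=0$. By \eqref{signs}, $z_j\Delta_j>0$.

\emph{Facilities in $A$.} For large $t$ and $i\in A$, put
\[
\hat u^1_i=\hat u_i,\qquad u^2_i=a_i+t,\qquad z_i=\frac{(\hat u^1_i-u^1_i)-(\hat u^2_i-u^2_i)}{\alpha^2-\alpha^1}.
\]
Then $\delta^1_i=\delta^2_i$, and both this value and $z_i$ tend to $+\infty$ with $t$.

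As $t\to\infty$ we have $N^2\pi(u^2)\to b$, so that
\[
\hat x_i-x_i\to\Delta_i+\pi_i(\hat u^1)-\pi_i(\hat u)\qquad(\forall i\in I).
\]
Fix $\sigma$ so small that each limit has the strict sign of $\Delta_i$ and $\|\hat u^1-\hat u\|<\zeta$. Lemma \ref{lem:fit} then applies for all large $t$. Finally, $\Phi(u^2)\to\infty$ and $Q(u^2)\to1$, while $\hat u^2$ is fixed and $Q(\hat u^2)=1-\eta/N^2<1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:surplus}]
Assume (c), and let $L(u)=\beta^{-1}\ln\sum_{j\in I}e^{\beta u_j}$. Then $\nabla\Phi=Q\,\nabla L$. Any two points of a level set of $L$ are joined by a smooth path in that set, obtained by projecting a segment along $\one_I$. Hence $\Phi=G(L)$ and $Q=G'(L)$, where $G(s)=\Phi((s-\beta^{-1}\ln n)\one_I)$ is convex and nondecreasing. Thus
\[
\pi_S(u)=G'(L(u))\Big(1-\sum_{i\in I\setminus S}e^{\beta(u_i-L(u))}\Big).
\]
If a crowding pair had $L(\hat u)<L(u)$, neither of these two nonnegative factors would increase, contrary to \eqref{crowding}. So every crowding pair has $\Phi(\hat u)\geq\Phi(u)$ and $Q(\hat u)\geq Q(u)$. Lemma \ref{lem:cut} gives the last assertion of the theorem, and hence (a). Clearly (a) implies (b).

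Now assume (b). Let $S=\{i,j\}\subseteq I$ with $i\neq j$, and let $u,\hat u$ agree outside $S$. We claim that
\begin{equation}\label{order}
\Phi(\hat u)<\Phi(u)\quad\Longrightarrow\quad\pi_S(\hat u)\leq\pi_S(u).
\end{equation}
If this fails, then by (F1) one of the two utilities has risen and the other has fallen, say $\hat u_i>u_i$ and $\hat u_j<u_j$. Then $\pi_j(\hat u)\leq\pi_j(u)$. Lemma \ref{lem:realize} with $A=\{i\}$ and small $\zeta$ gives an elementary upgrade with a surplus paradox, contradicting (b).

Let $\Psi(u)=\EE(\max\{u_i+\varepsilon_i,u_j+\varepsilon_j\})$, and consider
\[
\varphi(t)=\Phi(u+t\one_S)-\Phi(\hat u+t\one_S).
\]
Its derivative is $\pi_S(u+t\one_S)-\pi_S(\hat u+t\one_S)$, which by \eqref{order} is nonnegative wherever $\varphi(t)>0$. Thus $\varphi(0)>0$ implies $\varphi(t)\geq\varphi(0)$ for all $t\geq0$. By dominated convergence, $\varphi(t)\to\Psi(u)-\Psi(\hat u)$ as $t\to\infty$. Since $u$ and $\hat u$ can be interchanged, $\Psi(u)=\Psi(\hat u)$ implies $\Phi(u)=\Phi(\hat u)$.

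The function $\Psi$, and therefore $\Phi$, is constant along the curve
\[
s\mapsto u+se_i-\big(\Psi(u+se_i)-\Psi(u)\big)\one_S .
\]
Writing $F_{ij}(s)=\PP(\varepsilon_j-\varepsilon_i\leq s)$ and differentiating $\Phi$ along this curve at $s=0$, we obtain
\begin{equation}\label{luce}
\pi_i(u)=F_{ij}(u_i-u_j)\,\big(\pi_i(u)+\pi_j(u)\big)\qquad(\forall u\in\RR^n).
\end{equation}
This is Luce's axiom for pairs of facilities. The rest is the classical functional equation argument (cf.\ \cite{yellott}), with an extra step to handle zero probabilities.

Take distinct $i,j,l\in I$ and reals with $a+b+c=0$. Choose $u$ with $u_i-u_j=a$ and $u_j-u_l=b$, and with these three utilities so large that $(\pi_i,\pi_j,\pi_l)\neq0$. The equations \eqref{luce} for $(i,j)$, $(j,l)$ and $(l,i)$ form a homogeneous linear system with a nonzero solution. Its determinant vanishes, that is,
\begin{equation}\label{cycle}
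F_{ij}(a)F_{jl}(b)F_{li}(c)=(1-F_{ij}(a))(1-F_{jl}(b))(1-F_{li}(c)).
\end{equation}
Hence, if two of the values $F_{ij}(a),F_{jl}(b),F_{li}(c)$ lie in $(0,1)$, so does the third. Since $F_{ij}$ is continuous, $J_{ij}=\{s:0<F_{ij}(s)<1\}$ is a nonempty open interval. For $a\in J_{ij}$ and $b,\tilde b\in J_{jl}$ we get first $-a-b\in J_{li}$ and then $a+b-\tilde b\in J_{ij}$. So $J_{ij}$ is invariant under all small translations, and $J_{ij}=\RR$.

The continuous functions $f_{ij}=\ln(F_{ij}/(1-F_{ij}))$ are thus finite, and \eqref{cycle} becomes $f_{ij}(a)+f_{jl}(b)+f_{li}(-a-b)=0$. It follows that
\[
f_{ij}(a+s)-f_{ij}(a)=f_{jl}(b+s)-f_{jl}(b)\qquad(\forall a,b,s\in\RR).
\]
This increment depends only on $s$, and is additive and continuous in $s$. So $f_{ij}$ and $f_{jl}$ are affine with the same slope. Since $f_{ji}(s)=-f_{ij}(-s)$, all pairs share one slope $\beta$, which is positive because $F_{ij}$ is a distribution function. The errors have mean zero, so $f_{ij}(s)=\beta s$. Now \eqref{luce} says that $\pi_ie^{-\beta u_i}$ is the same for all $i\in I$, which is \eqref{logit}.
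\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:access}]
Assume (c), and suppose that a crowding pair has $\pi_0(\hat u)>\pi_0(u)$. Since $g_i(\pi_i)=u_i+g_0(\pi_0)$, we get $\pi_i(\hat u)>\pi_i(u)$ for all $i\in I_0\setminus S$, contrary to \eqref{crowding}. Lemma \ref{lem:cut} gives (a), and (a) implies (b).

Assume (b). By full support, each $\pi_i$ is positive and strictly decreasing in the utility of every other alternative. Moreover, if $u\neq\hat u$, the alternatives that maximize $\hat u_i-u_i$ over $I_0$ strictly gain joint probability. So $\nabla\Phi$ is injective and $\Phi$ is strictly convex. The gradient of a differentiable, strictly convex function on Euclidean space is a homeomorphism onto its range, and its inverse is the gradient of the convex conjugate \cite[Theorem 26.5]{rockafellar}. By (F2), the range here is
\[
D=\Big\{p\in\RR^n:\ p_i>0\ (\forall i\in I),\ \ p_0:=1-\sum_{i\in I}p_i>0\Big\}.
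\]
Let $\Omega$ denote the conjugate, so that $u=\nabla\Omega(p)$.

\emph{Step 1: $\partial_l\Omega(p)$ depends only on $p_l$ and $p_0$.}
Fix $l\in I$ and $u_l$, and let $S=I\setminus\{l\}$. For the same reasons, the utilities in $S$ correspond homeomorphically to the vectors $q=(\pi_i)_{i\in S}$ described in (F2). Hence $\pi_0=h(q)$ with $h$ continuous.

Suppose that $\hat q-q$ has a positive sum and is negative in every coordinate but one, say $i$. Then $h(\hat q)\leq h(q)$, since otherwise Lemma \ref{lem:realize} with $A=\{i\}$ would contradict (b). Apply this to $\hat q=q+s(e_i-e_j)+\eta(ne_i-\one_S)$, for distinct $i,j\in S$ and $0<s<q_j$, and let $\eta\downarrow0$. We get $h(q+s(e_i-e_j))\leq h(q)$, and the reverse move gives equality. So $h(q)$ depends only on the sum of $q$.

Now let $p,\hat p\in D$ have $p_l=\hat p_l$ and $p_0=\hat p_0$, and put $u=\nabla\Omega(p)$. Choose $\hat u$ with $\hat u_l=u_l$ and $\pi_i(\hat u)=\hat p_i$ for $i\in S$. Then $\pi_0(\hat u)=p_0$, so $\hat u$ generates $\hat p$ and $\partial_l\Omega(\hat p)=u_l$. We may therefore write $\partial_l\Omega(p)=h_l(p_l,p_0)$, with $h_l$ continuous on $\{(s,t):s,t>0,\ s+t<1\}$.

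\emph{Step 2: additivity.}
Take distinct $j,l,m\in I$ and $0<r<p_0$. The difference
\[
\Omega(p+re_j)-\Omega(p)=\int_0^rh_j(p_j+s,\,p_0-s)\,ds
\]
does not change when $p$ moves in the direction $e_l-e_m$. Differentiating in that direction gives
\[
h_l(p_l,p_0-r)-h_l(p_l,p_0)=h_m(p_m,p_0-r)-h_m(p_m,p_0)
\]
whenever $p_l+p_m+p_0<1$. Taking $p_m$ small shows that the left side does not depend on $p_l\in(0,1-p_0)$, and the identity shows that it does not depend on $l$. Denote it by $c(p_0-r,p_0)$. Then $c(t_1,t_2)+c(t_2,t_3)=c(t_1,t_3)$ for $t_1<t_2<t_3$, so $c(t_1,t_2)=g_0(t_2)-g_0(t_1)$ for a continuous function $g_0$. Consequently $h_l(s,t)+g_0(t)$ is a continuous function $g_l(s)$ of $s$ alone, and \eqref{separable} holds.

\emph{Step 3: monotonicity.}
Let $l\in I_0$ and $0<s<\hat s<1$. Take positive probability vectors $p,\hat p$ on $I_0$ with $p_l=s$ and $\hat p_l=\hat s$ that differ in just one further coordinate $j$. A common shift of utilities does not affect choice, so they are generated by the utilities $(g_i(p_i))_{i\in I_0}$ and $(g_i(\hat p_i))_{i\in I_0}$. If $g_l(\hat s)\leq g_l(s)$, then $\hat p_l>p_l$ forces $g_j(\hat p_j)<g_j(p_j)$. Any third alternative would then strictly gain probability, a contradiction. This proves (c).

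\emph{I.i.d.\ errors.}
Gumbel errors satisfy \eqref{separable} with $g_i(s)=\beta^{-1}\ln s$. Conversely, assume separability. Let $F$ and $f$ be the distribution function and density, and put $\rho=f/F$ and $H(t)=\prod_{i\in I_0}F(t-u_i)$. Differentiation under the integral gives the continuous derivatives
\[
\partial_j\pi_i=-\int_\RR\rho(t-u_i)\rho(t-u_j)H(t)\,dt<0\qquad(i\in I_0,\ j\in I,\ i\neq j).
\]
By \eqref{separable}, $\pi_3$ is constant on the level curves of $\pi_0$ in the $(u_1,u_2)$-plane. Hence $\partial_1\pi_0\,\partial_2\pi_3=\partial_2\pi_0\,\partial_1\pi_3$. At $u_1=0$ and $u_2=u_3=s$ this reads
\[
\int\rho(t)^2H(t)\,dt\int\rho(t-s)^2H(t)\,dt=\Big(\int\rho(t)\rho(t-s)H(t)\,dt\Big)^2 .
\]
This is the equality case of the Cauchy--Schwarz inequality, so $\rho(t-s)/\rho(t)$ is independent of $t$ for each $s$. Therefore $\rho(t)=ae^{-\beta t}$ with $a>0$. Since $\rho=(\ln F)'$ is integrable at $+\infty$, we have $\beta>0$ and $F(t)=\exp(-\frac a\beta e^{-\beta t})$.
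\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:size}]
Let $\gamma^*$ be the constant defined by crowding pairs. Lemma \ref{lem:cut} gives $\gamma\geq\gamma^*$. If $\gamma^*<c\leq1$, some crowding pair has $\Phi(\hat u)<c\,\Phi(u)$. By (F1), lowering $\hat u_i$ to $u_i$ for $i\notin S$ preserves both this inequality and \eqref{crowding}. Lemma \ref{lem:realize} with $A=S$ and small $\zeta$ then gives an improvement with $\Phi(\hat u^k)<c\,\Phi(u^k)$ for both types. So $\gamma<c$, and hence $\gamma=\gamma^*$.

For \eqref{half}, let $S=\{i\in I:\hat w_i>w_i\}$. A patient with given type and errors who chose a facility outside $S$ still prefers it to opting out after the improvement. Thus $\sum_{i\in I}\hat x_i\geq\sum_{i\in I\setminus S}x_i$. As in Lemma \ref{lem:cut}, $\hat x_i>x_i$ on $S$, so also $\sum_{i\in I}\hat x_i\geq\sum_{i\in S}x_i$. Adding the two inequalities gives \eqref{half}.
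\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:nested}]
By Lemma \ref{lem:cut} it suffices to prove \eqref{constants} for a crowding pair. As above, we may assume that $u$ and $\hat u$ agree outside $S$. Put
\[
T=I_0\setminus S,\qquad C_B=\Big(\sum_{i\in B\setminus S}e^{u_i/\lambda_B}\Big)^{\lambda_B},\qquad W=\sum_B\hat W_B=\hat Z-1,\qquad s=\frac1W\sum_BC_B .
\]
Since $C_B\leq\min\{W_B,\hat W_B\}$, we have $s\in[0,1]$ and
\begin{align*}
Z\,\pi_T(u)&=1+\sum_BW_B(C_B/W_B)^{1/\lambda_B}\leq1+sW,\\
\hat Z\,\pi_T(\hat u)&\geq1+\sum_B\hat W_B(C_B/\hat W_B)^{1/\lambda}\geq1+s^{1/\lambda}W,
\end{align*}
where the last step is Jensen's inequality. From $\pi_T(\hat u)<\pi_T(u)$ we obtain
\begin{equation}\label{ratio}
Z\leq\hat Z\,\frac{1+sW}{1+s^{1/\lambda}W}.
\end{equation}
H\"older's inequality gives
\[
1+sW\leq(1+s^{1/\lambda}W)^\lambda(1+W)^{1-\lambda}\leq(1+s^{1/\lambda}W)\,\hat Z^{1-\lambda}.
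\]
Hence $Z\leq\hat Z^{2-\lambda}$, which is the first bound. Next, \eqref{ratio} yields
\[
Q(u)=1-\frac1Z\leq\frac W{\hat Z}\Big(1+\frac{s-s^{1/\lambda}}{1+sW}\Big)\leq Q(\hat u)\,(1+s-s^{1/\lambda}).
\]
The last factor is largest at $s=\lambda^{\lambda/(1-\lambda)}$, which gives the second bound.

For sharpness we use the weights $y_i=e^{u_i}$. The formulas \eqref{nested} extend continuously to $y\geq0$.

\emph{Surplus.} Let facilities $1,2$ lie in a nest with parameter $\lambda$ and facility $3$ in another nest, and put $S=\{1,3\}$. For $W>2$ take
\[
y=(0,\,W^{1-\lambda},\,y_3,\,0,\ldots,0),\qquad\hat y=(\hat y_1,\,W^{1-\lambda},\,0,\,0,\ldots,0),
\]
with $y_3,\hat y_1>0$ chosen so that $Z=(1+W^{1-\lambda})(1+W)/3$ and $\hat Z=1+W$. Then $\pi_T$ falls from $3/(1+W)$ to $2/(1+W)$, while $\ln\hat Z/\ln Z\to1/(2-\lambda)$ as $W\to\infty$. For each $W$, replace all zero weights by one sufficiently small positive number, and apply Lemma \ref{lem:realize} with $A=\{1\}$. For any $c>1/(2-\lambda)$, this gives an elementary upgrade after which both types keep less than a fraction $c$ of their surplus.

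\emph{Access.} Let the nests be $\{1,2\}$ and $\{3,4\}$, let $s=\lambda^{\lambda/(1-\lambda)}$, and take $0<r<1-s^{1/\lambda}$. Use two types with unit arrival rates and unit sensitivities. Type 1 has weights
\[
y=\tau\,(0,\,s,\,r,\,0),\qquad\hat y=\tau\,\big((1-s^{1/\lambda})^\lambda,\,s,\,0,\,0\big),
\]
and type 2 has the same weights with the two nests interchanged. Up to terms of order $\tau^2$:
\begin{itemize}
\item the flows at facilities $1$ and $3$ rise from $\tau r$ to $\tau(1-s^{1/\lambda})$;
\item the flows at facilities $2$ and $4$ fall from $\tau s$ to $\tau s^{1/\lambda}$;
\item the access of each type changes from $\tau(r+s)$ to $\tau$.
\end{itemize}
Fix a small $\tau>0$. Replace all zero weights by one small positive number, and then multiply $\hat y_2$ and $\hat y_4$ by $e^\eta$ for both types, with $\eta>0$ small. By continuity, the flow changes keep their signs and the access ratios change arbitrarily little. Lemma \ref{lem:fit} applies with $z_2=z_4=-\eta$ and with $z_1=z_3$ large. Letting $\tau\to0$ and then $r\uparrow1-s^{1/\lambda}$, both ratios $Q(u^k)/Q(\hat u^k)$ approach $1+s-s^{1/\lambda}=1+(1-\lambda)\lambda^{\lambda/(1-\lambda)}$.
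\end{proof}

\end{document}
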